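# An Elementary Proof of the Minimax MSE Theorem for Linear Models With a Random Model Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—We revisit linear minimax estimation of a deterministic vector in an ellipsoid, observed through a random matrix with known first and second moments in independent noise with positive definite covariance. Eldar showed that this problem is a semidefinite program, characterized its solution by Lagrange duality, and solved several special cases. We give a short, self-contained proof of that theorem, after correcting a misprint and restoring hypotheses omitted from its summary statement. The optimality conditions turn out to be the equality cases of two elementary inequalities, and a single convex combination shows that both equalities can be attained. The proof uses no duality, separation or minimax theorem and no differentiation. The same approach gives the minimax regret estimator of a scalar parameter.

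*Index Terms*—Least favorable covariance, linear models, minimax mean-squared error (MSE), random model matrix, regret.

## I. INTRODUCTION

Many estimation problems ask for a deterministic vector $x$ from data $y=Hx+w$, where $w$ is noise. The mean-squared error (MSE) of a linear estimator depends on $x$. When $x$ is confined to an ellipsoid, a natural goal is therefore to minimize the largest MSE over that set.

For a known matrix $H$, this problem goes back to Kuks and Olman [1] and Läuter [2]; see [3] for a review. Its duality with linear Bayes estimation is treated by Pilz [4] and by Gaffke and Heiligers [5]. Christopeit and Helmes [6] obtain optimality conditions by convex analysis. Semidefinite programming (SDP) formulations appear in [7] and [8], and in [8, Lemma 2.2] the minimax and Bayes values are identified by conic duality.

Eldar [9] treated a random $H$ of which only two moments are known. Her main result [9, Theorem 1] consists of an SDP formulation, necessary and sufficient optimality conditions, and four special cases. The conditions come from the Karush–Kuhn–Tucker (KKT) theorem for a matrix inequality constraint, so their necessity rests on strong duality. The rest of the proof uses matrix derivatives, a separate positivity lemma, the matrix inversion lemma and a singular value decomposition. We know of no other published proof for random $H$.

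In this paper we prove the theorem without any of these tools. Its assumptions are those of [9]: the matrices defining the noise covariance and the ellipsoid are positive definite, and the noise is independent of $H$. The proof rests on the chain

$$\text{Wiener error for }\Pi\;\le\;\text{average MSE of }G\text{ under }\Pi\;\le\;\text{worst-case MSE of }G,$$

where $G$ is an estimator and $\Pi$ is a covariance for $x$. The optimality conditions of [9] say exactly that both inequalities are equalities. Sufficiency is then immediate, and necessity and uniqueness follow from one short lemma. The only analysis needed is a maximum over a compact set and one limit.

The underlying ideas are classical. Reading the multiplier as a least favorable covariance is the viewpoint of [4], [5], [8]. The perturbation in Lemma 1 is the device behind the regularity theorem of Verdú and Poor [10], and it also occurs in proofs of the minimax theorem for strictly convex payoffs [11]. Our contribution is to reduce the whole theorem of [9] to this device and completion of squares. We use no result of these works in the proofs.

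Section II establishes the chain, and Section III derives the SDP. Section IV proves the optimality conditions and the remaining special cases, and collects the results in Theorem 1. Section V applies the same method to the scalar regret problem of [9].

Vectors and matrices are complex, $(\cdot)^*$ is the conjugate transpose, and $B_{ij}$ is an entry of $B$. We write $P\succeq Q$ when $P-Q$ is positive semidefinite, and use freely that $\mathrm{Tr}(PQ)\ge0$ for $P,Q\succeq0$.

## II. MINIMAX MSE ESTIMATOR

Let $y=Hx+w$, where $H$ is a random $n\times m$ matrix with mean $M$ and finite second moments. The noise $w$ is independent of $H$, with mean zero and covariance $C_w\succ0$. The parameter satisfies $x^*Tx\le U^2$, where $T\succ0$ and $U>0$.

Let $\Delta=H-M$ have rows $d_i$ and columns $c_j$, and define the matrices $C_{ij}=E\{d_i^*d_j\}$ and $K_{ij}=E\{c_ic_j^*\}$. Multiplying out,

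$$E\{\Delta^*B\Delta\}=\sum_{ij}B_{ij}C_{ij},\qquad E\{\Delta\Pi\Delta^*\}=\sum_{ij}\Pi_{ij}K_{ij}. \tag{1}$$

The estimator $\hat x=Gy$ has MSE $x^*A(G)x+\mathrm{Tr}(GC_wG^*)$, where

$$\begin{aligned}A(G)&=E\{(I-GH)^*(I-GH)\}\\&=(I-GM)^*(I-GM)+E\{\Delta^*G^*G\Delta\}.\end{aligned} \tag{2}$$

Put $\lambda(G)=\max_{x^*Tx=1}x^*A(G)x\ge0$. Equivalently, $\lambda(G)$ is the least $\lambda$ with $A(G)\preceq\lambda T$. The worst-case MSE is attained on the boundary $x^*Tx=U^2$ and equals

$$J(G)=U^2\lambda(G)+\mathrm{Tr}(GC_wG^*). \tag{3}$$

We call $G$ *minimax* if it minimizes $J$.

### A. Two Inequalities

For $\Pi\succeq0$, define

$$r(G,\Pi)=\mathrm{Tr}(\Pi A(G))+\mathrm{Tr}(GC_wG^*).$$

This function is affine in $\Pi$, and $r(G,xx^*)$ is the MSE at $x$. Let

$$R_\Pi=C_w+E\{H\Pi H^*\}\succ0,\qquad G_\Pi=\Pi M^*R_\Pi^{-1},\qquad \phi(\Pi)=r(G_\Pi,\Pi). \tag{4}$$

Thus $G_\Pi$ is the Wiener estimator for the covariance $\Pi$, and $\phi(\Pi)$ is its error. Expanding the first line of (2) and completing the square,

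$$\begin{aligned}r(G,\Pi)&=\mathrm{Tr}(\Pi)-2\,\mathrm{Re}\,\mathrm{Tr}(GM\Pi)+\mathrm{Tr}(GR_\Pi G^*)\\&=\phi(\Pi)+\mathrm{Tr}\big((G-G_\Pi)R_\Pi(G-G_\Pi)^*\big).\end{aligned} \tag{5}$$

Now restrict $\Pi$ to the compact convex set

$$\mathcal P=\{\Pi\succeq0:\ \mathrm{Tr}(\Pi T)=U^2\}.$$

On this set, $J(G)-r(G,\Pi)=\mathrm{Tr}\big(\Pi(\lambda(G)T-A(G))\big)\ge0$. Together with (5), this gives

$$\phi(\Pi)\;\le\;r(G,\Pi)\;\le\;J(G)\qquad\text{for all }G\text{ and all }\Pi\in\mathcal P. \tag{6}$$

By (5), equality holds on the left if and only if $G=G_\Pi$. Equality holds on the right if and only if, for some real $\lambda$,

$$A(G)\preceq\lambda T,\qquad \mathrm{Tr}\big(\Pi(A(G)-\lambda T)\big)=0. \tag{7}$$

Indeed, equality gives (7) with $\lambda=\lambda(G)$. Conversely, (7) gives $\mathrm{Tr}(\Pi A(G))=U^2\lambda\ge U^2\lambda(G)$, that is, $r(G,\Pi)\ge J(G)$.

### B. Scalar Parameter

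Let $m=1$, so that $M$ is a column vector, and let $C=E\{\Delta\Delta^*\}$. Here $J(G)=r(G,s)$ with $s=U^2/T$, so by (5) the minimax estimator is $G_s$.

For any $s\ge0$, put $S=C_w+sC$. Then $R_s=S+sMM^*$, and so $M^*S^{-1}R_s=(1+sM^*S^{-1}M)M^*$. Hence

$$G_s=\frac{s}{1+sM^*(C_w+sC)^{-1}M}\,M^*(C_w+sC)^{-1}. \tag{8}$$

## III. SDP FORMULATION

Consider the problem of minimizing $\mathrm{Tr}(X)+U^2\lambda$ over $G$, real $\lambda$, and Hermitian $X$ and $B$, subject to

$$\begin{bmatrix}X&G\\G^*&C_w^{-1}\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}B&G^*\\G&I\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\lambda T-\sum_{ij}B_{ij}C_{ij}&(I-GM)^*\\I-GM&I\end{bmatrix}\succeq0. \tag{9}$$

For $Q\succ0$, the quadratic form of $\begin{bmatrix}P&S^*\\S&Q\end{bmatrix}$ at $(u,v)$ is

$$u^*(P-S^*Q^{-1}S)u+\|Q^{1/2}v+Q^{-1/2}Su\|^2.$$

This matrix is therefore positive semidefinite exactly when $P\succeq S^*Q^{-1}S$, which is the Schur complement rule. Using (1), the constraints (9) read

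$$X\succeq GC_wG^*,\qquad B\succeq G^*G,\qquad \lambda T\succeq(I-GM)^*(I-GM)+E\{\Delta^*B\Delta\}.$$

Since $B\succeq G^*G$ implies $\Delta^*B\Delta\succeq\Delta^*G^*G\Delta$, the last two constraints force $\lambda T\succeq A(G)$. The objective is thus at least $J(G)$. It equals $J(G)$ at the feasible point $X=GC_wG^*$, $B=G^*G$, $\lambda=\lambda(G)$. Hence the SDP and the minimax problem have the same value and the same optimal $G$.

## IV. OPTIMALITY CONDITIONS

### A. Necessity and Sufficiency

If $\Pi\in\mathcal P$ and $G=G_\Pi$ satisfies (7), then (6) gives $J(G)=\phi(\Pi)\le J(G')$ for every $G'$. So $G$ is minimax. For the converse, we show that the two ends of (6) meet.

*Lemma 1:* There is a $\Pi_0\in\mathcal P$ with $J(G_{\Pi_0})\le\phi(\Pi_0)$.

*Proof:* By (4), $G_\Pi$ and $\phi(\Pi)$ are continuous in $\Pi$. Let $\Pi_0$ maximize $\phi$ over $\mathcal P$. Fix $x$ with $x^*Tx=U^2$. For $0<t<1$, set $\Pi_t=(1-t)\Pi_0+txx^*\in\mathcal P$. Then

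$$\begin{aligned}\phi(\Pi_0)\ \ge\ \phi(\Pi_t)&=(1-t)\,r(G_{\Pi_t},\Pi_0)+t\,r(G_{\Pi_t},xx^*)\\&\ge(1-t)\,\phi(\Pi_0)+t\,r(G_{\Pi_t},xx^*).\end{aligned}$$

Hence $r(G_{\Pi_t},xx^*)\le\phi(\Pi_0)$. Let $t\to0$, and then maximize over $x$. ∎

By Lemma 1 and (6), every $G$ satisfies

$$J(G_{\Pi_0})\le\phi(\Pi_0)\le r(G,\Pi_0)\le J(G).$$

So $G_{\Pi_0}$ is minimax. If $G$ is any minimax matrix, equality holds throughout. This means that $G=G_{\Pi_0}$ and that (7) holds with $\Pi=\Pi_0$, which proves necessity and uniqueness.

### B. Special Cases

*1) White Noise and White Perturbation:* Suppose that $T=I$, $C_w=\sigma_w^2I$, $C_{ij}=\sigma_h^2\delta_{ij}I$, and $M$ has full column rank. The entries of $\Delta$ are then uncorrelated with variance $\sigma_h^2$, so

$$E\{\Delta^*B\Delta\}=\sigma_h^2\,\mathrm{Tr}(B)I,\qquad E\{\Delta\Pi\Delta^*\}=\sigma_h^2\,\mathrm{Tr}(\Pi)I.$$

Put

$$M^\dagger=(M^*M)^{-1}M^*,\qquad \alpha=\sigma_w^2+\sigma_h^2U^2,\qquad \beta=U^2/\mathrm{Tr}((M^*M)^{-1}),$$

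and choose $\Pi=\beta(M^*M)^{-1}\in\mathcal P$. Then $\Pi M^*=\beta M^\dagger$ and $R_\Pi=\alpha I+\beta MM^\dagger$. Since $M^\dagger M=I$, we have $M^\dagger R_\Pi=(\alpha+\beta)M^\dagger$, and therefore

$$G_\Pi=\frac{\beta}{\alpha+\beta}M^\dagger.$$

Both terms in the second line of (2) are now multiples of $I$. Thus $A(G_\Pi)=\lambda T$ for some $\lambda$, so (7) holds and $G_\Pi$ is minimax.

*2) The Zero Estimator:* Let $\tau$ be the smallest eigenvalue of $T$, and suppose that $Mz=0$ and $Tz=\tau z$ for some $z\ne0$. Scale $z$ so that $\Pi=zz^*\in\mathcal P$. Then $G_\Pi=0$ and $A(0)=I$, and (7) holds with $\lambda=1/\tau$. So $G=0$ is minimax.

When $T=I$, such a $z$ exists whenever $\mathrm{rank}(M)<m$. Conversely, if $G=0$ is minimax, then $G_\Pi=0$ for some $\Pi\in\mathcal P$. This gives $M\Pi=0$ with $\Pi\ne0$, so $\mathrm{rank}(M)<m$.

### C. Summary

We have proved the following theorem. The formula for $G$ in it is (4), written out using (1).

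**Theorem 1 (Eldar [9]).** *Let $y=Hx+w$, where $H$ is a random $n\times m$ matrix with mean $M$ and second moments $C_{ij}$, $K_{ij}$ as in Section II. Let $w$ be independent of $H$, with mean zero and covariance $C_w\succ0$. Let $T\succ0$ and $U>0$. The problem*

$$\min_{\hat x=Gy}\ \max_{x^*Tx\le U^2}E\{\|\hat x-x\|^2\}$$

*has a unique solution, and is equivalent to the SDP of minimizing $\mathrm{Tr}(X)+U^2\lambda$ subject to (9).*

*A matrix $G$ is the solution if and only if there are $\Pi\succeq0$ with $\mathrm{Tr}(\Pi T)=U^2$ and a real $\lambda$ such that*

$$G=\Pi M^*\Big(C_w+\sum_{ij}\Pi_{ij}K_{ij}+M\Pi M^*\Big)^{-1},$$

$$A(G)\preceq\lambda T,\qquad \mathrm{Tr}\big(\Pi(A(G)-\lambda T)\big)=0,$$

*where $A(G)=(I-GM)^*(I-GM)+\sum_{ij}(G^*G)_{ij}C_{ij}$. Moreover:*

1. *If $T=I$, $C_w=\sigma_w^2I$, $C_{ij}=\sigma_h^2\delta_{ij}I$ and $\mathrm{rank}(M)=m$, then*
$$\hat x=\frac{U^2}{U^2+(\sigma_w^2+\sigma_h^2U^2)\,\mathrm{Tr}((M^*M)^{-1})}\,(M^*M)^{-1}M^*y.$$
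2. *If $m=1$ and $H$ has covariance $C$, then $\hat x=G_sy$, with $G_s$ given by (8) and $s=U^2/T$.*
3. *If an eigenvector $z$ of $T$ for its smallest eigenvalue satisfies $Mz=0$, then $\hat x=0$.*
4. *If $T=I$, then $\hat x=0$ if and only if $\mathrm{rank}(M)<m$.*

The statement differs from the one printed in [9] in the following respects.

- In the first block matrix of (9), [9] interchanges $G$ and $G^*$, so the dimensions do not match unless $n=m$. Our version encodes the intended constraint [9, (26)]. Likewise, we define $C_{ij}$ as in [9, (2)].
- The hypotheses $T=I$ and $\mathrm{rank}(M)=m$ in item 1 are assumed in the derivation in [9], but omitted from its summary. They cannot be dropped. The formula is undefined without full rank. For $n=m=1$, $H=C_w=U=1$ and $T=4$, it gives $G=1/2$, whereas (8) gives $G=1/5$.
- Item 2 is given in [9] with $T=1$ understood.

## V. MINIMAX REGRET ESTIMATOR

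The second theorem of [9] concerns a scalar $x$ with $L\le|x|\le U$, where $0\le L\le U$, under the regret criterion of [12]. It also follows from (5).

With $s=|x|^2$ and the notation of Section II-B, the regret of $G$ is

$$\rho(G,s)=r(G,s)-\phi(s)\ge0,$$

and it vanishes at $G=G_s$. If $M=0$, the zero estimator has no regret, so we assume $M\ne0$.

The function $\phi$ is a minimum of affine functions of $s$, and so is concave. Thus $\rho$ is convex in $s$, and the worst-case regret is

$$W(G)=\max\{\rho(G,L^2),\rho(G,U^2)\}.$$

The continuous function

$$\mathcal G(\gamma)=\rho(G_\gamma,U^2)-\rho(G_\gamma,L^2)$$

is nonnegative at $L^2$ and nonpositive at $U^2$. It therefore has a root $\gamma=\theta L^2+(1-\theta)U^2$ with $0\le\theta\le1$. Put $c=\theta\phi(L^2)+(1-\theta)\phi(U^2)$. For every $G$,

$$\begin{aligned}W(G)&\ge\theta\rho(G,L^2)+(1-\theta)\rho(G,U^2)\\&=r(G,\gamma)-c\ \ge\ r(G_\gamma,\gamma)-c\ =\ W(G_\gamma).\end{aligned}$$

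The last equality holds because the two endpoint regrets of $G_\gamma$ coincide. The second inequality is strict unless $G=G_\gamma$, so $G_\gamma$ is the unique minimizer of $W$.

It remains to evaluate $\mathcal G$. Write

$$C_w^{-1/2}(C+MM^*)C_w^{-1/2}=V\,\mathrm{diag}(\mu_i)\,V^*,\qquad u=V^*C_w^{-1/2}M, \tag{10}$$

with $V$ unitary. Since $\mathrm{diag}(\mu_i)\succeq uu^*$, we have $\mu_i>0$ whenever $u_i\ne0$. The sums below run over these indices. The row vector $G_sC_w^{1/2}V$ has entries $s\bar u_i/(1+s\mu_i)$, so (5) gives

$$\rho(G_\gamma,s)=\sum_i\frac{|u_i|^2}{\mu_i^2}\,(1+s\mu_i)\left(\frac1{1+s\mu_i}-\frac1{1+\gamma\mu_i}\right)^2.$$

Expanding the square and subtracting the values at $s=U^2$ and $s=L^2$,

$$\mathcal G(\gamma)=(U^2-L^2)\sum_i\frac{|u_i|^2}{\mu_i}\left(\frac1{(1+\gamma\mu_i)^2}-\frac1{(1+U^2\mu_i)(1+L^2\mu_i)}\right). \tag{11}$$

This function is strictly decreasing when $L<U$, so its root in $[L^2,U^2]$ is unique. When $L=U$, the interval is a single point.

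Finally, suppose that $C=\kappa C_w$. Then $C_w^{-1/2}M$ is an eigenvector of the matrix in (10), with eigenvalue $\zeta=\kappa+M^*C_w^{-1}M$. Every $\mu_i$ in (11) equals $\zeta$, so the root satisfies $(1+\gamma\zeta)^2=(1+U^2\zeta)(1+L^2\zeta)$. By (8), $G_\gamma=\gamma(1+\gamma\zeta)^{-1}M^*C_w^{-1}$. This proves the following.

**Theorem 2 (Eldar [9]).** *In the model of Theorem 1, let $m=1$, let $H$ have mean $M\ne0$ and covariance $C$, and let $0\le L\le U$. The unique linear estimator minimizing the worst-case regret over $L\le|x|\le U$ is $\hat x=G_\gamma y$. Here $G_\gamma$ is given by (8), and $\gamma$ is the unique root of (11) in $[L^2,U^2]$. If $C=\kappa C_w$ with $\kappa\ge0$, then*

$$\hat x=\frac1\zeta\left(1-\frac1{\sqrt{(1+U^2\zeta)(1+L^2\zeta)}}\right)M^*C_w^{-1}y,\qquad \zeta=\kappa+M^*C_w^{-1}M.$$

## VI. CONCLUSION

The optimality conditions for linear minimax estimation with a random model matrix are the equality cases of the chain (6). Moving a least favorable covariance toward a rank-one matrix shows that equality is attained, and this replaces Lagrange duality. The SDP formulation and the special cases then need only direct substitution. For a scalar parameter, the same completed square and the intermediate value theorem give the minimax regret estimator.
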